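# Approximation, sampling and decomposition of mixed Hölder matrices by one telescoping sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavish and Coifman proved approximation, sampling and decomposition theorems for matrices whose rows and columns carry balanced partition trees. We give a short, self-contained proof of all three from one expansion into increments. A rectangular block of increments telescopes to an average of mixed differences, and the error of a sparse expansion at scale $0<\varepsilon<1$ consists of logarithmically many blocks. This yields the $L_2$, $L_\infty$ and sampling bounds together, with no estimate of a wavelet or of a wavelet coefficient. The decomposition follows by deleting each increment where it is too large. The original statements need three corrections, which we justify by counterexamples: a hypothesis on row and column means for approximation, a shift of one level for sampling, and a constant factor for decomposition. The corrected theorems are proved with constants no larger than those of the original arguments. We also recover the characterization by mixed coefficients, and the $n$-width up to a constant factor.

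## 1. Introduction

We consider matrices in which an entry can be predicted from three nearby entries, where nearness is measured by one tree on the rows and another on the columns. Gavish and Coifman [5] formalized this property as a mixed Hölder condition. Their main result has three parts. Such a matrix is well approximated by tensor Haar-like functions of large support. It can be approximately recovered from a sparse set of entries. Finally, a matrix whose coefficients are small in $\ell_p$ is the sum of a mixed Hölder matrix and a matrix of small support. Our purpose is to simplify the proof. We first review two bodies of earlier work.

### 1.1. Earlier work on products of trees

Haar-like bases come from [6], and their tensor products were applied to matrices in [2, 5]. In [5], approximation is deduced from coefficient decay, a supremum bound for the basis functions, and two lemmas that count rectangles by level. Sampling uses a second expansion and one of the counting lemmas. Decomposition uses a Littlewood–Paley function, a sorting of the rectangles by its level sets, and the converse coefficient estimate, which in turn rests on a quoted one-variable theorem.

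Leeb [7] characterized the mixed Lipschitz norm by martingale differences; these are the increments used below. Ankenman and Leeb [1] characterized Besov spaces on products of trees by multiscale differences and obtained further Calderón–Zygmund decompositions. Theirs is the closest work to §6. We have not compared the two decomposition arguments line by line, and claim no priority over [1] there. Lemma 3 below is a standard geometric series argument; compare [7] and [4, Lemma 3.11].

### 1.2. Earlier work in numerical analysis

The sampling scheme goes back to Smolyak [11], and its Haar counterpart to Strömberg [12]. Marshall [8, Lemma 1.1] gives an elementary proof of the sampling bound on the dyadic square by estimating the increments one at a time. Telescoping one index before estimating is also known. It occurs in Boolean interpolation [3], in the analysis of Wasilkowski and Woźniakowski [13], and in Marshall's induction on the dimension [9, Lemma 2.1], which is the closest precedent for our Lemma 2.

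Our observation is that on trees this device replaces all of the coefficient estimates and counting. A telescoped sum may start at a level that depends on the point, so uneven trees cost nothing. It may be averaged over folders, so sampling and Haar truncation obey the same estimate. The averaged sums are orthogonal, so the pointwise estimate also gives the $L_2$ bound.

### 1.3. Overview and main results

Suppose that each subfolder occupies a fraction between $\underline B$ and $\overline B<1$ of its parent. Throughout, $C,\alpha>0$ and $0<\varepsilon<1$, and

$$t=\log_{\overline B}\varepsilon,\qquad q=\overline B^{\,\alpha},\qquad \beta=(1-q)^{-1}.$$

We prove the following.

- **Approximation** (Theorem 2; Theorems 3 and 5 of [5]). If $f$ is $(C,\alpha)$ mixed Hölder and its row and column means are $(C,\alpha)$-Hölder, then dropping the basis functions whose rectangles have area at most $\varepsilon$ costs at most $C\varepsilon^\alpha\sqrt{t+4}$ in $L_2$ and $C\varepsilon^\alpha(t+4)$ in $L_\infty$.
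- **Sampling** (Theorem 4; Theorem 6 of [5]). If $f$ is $(C,\alpha)$ mixed Hölder, then one row, one column and the sampled increments on rectangles of area greater than $\varepsilon$ determine $f$ to within $C\varepsilon^\alpha(t+1+q)$.
- **Decomposition** (Theorem 5; Theorem 7 of [5]). If $\sum_\psi|\langle f,\psi\rangle|^p\le C$ with $0<p<2$, and $\alpha=\frac1p-\frac12$, then for each $\lambda>0$ the matrix $f$ agrees with a $(4\beta^2\lambda^{1/p},\alpha)$ mixed Hölder matrix outside a set of measure less than $C/\lambda$.

None of these bounds involves $\underline B$. Their proofs use only §2 and Lemmas 1–3. For completeness we also prove the coefficient characterization (Theorem 1) and the width estimate (Theorem 3), on which the main results no longer depend.

Several statements of [5] are false as printed, so they cannot be proved verbatim. The appendix gives a counterexample for each correction and checks that no other strength is lost.

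## 2. Basics I: Trees, increments and Haar-like bases

### 2.1. Partition trees

Let $X$ and $Y$ be finite sets with at least two points. The measure $|\cdot|$, integrals, norms and inner products all refer to normalized counting measure.

A *partition tree* on $X$ is a nested sequence of partitions into *folders*, from $\{X\}$ at level $0$ to the singletons at level $L$. Fix such a tree on $X$, and one with levels $0,\dots,S$ on $Y$. Both are *balanced*: each folder $I$ and each of its children $I'$ satisfy

$$0<\underline B\le |I'|/|I|\le\overline B<1.$$

For $x\ne x'$, the tree distance $\rho_X(x,x')$ is the measure of the smallest folder containing both points; $\rho_Y$ is defined likewise.

Write $I_\ell(x)$ and $J_s(y)$ for the folders at levels $\ell$ and $s$ that contain $x$ and $y$. Their product is a *rectangle of level* $(\ell,s)$, with area

$$w_{\ell,s}(x,y)=|I_\ell(x)|\,|J_s(y)|.$$

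### 2.2. Increments

Place a probability measure on each folder. For $f:X\times Y\to\mathbb R$, let $P_\ell f(x,y)$ be the mean of $f(\cdot,y)$ under the measure on $I_\ell(x)$, and let $Q_sf(x,y)$ be the mean of $f(x,\cdot)$ under the measure on $J_s(y)$. The *increments* of $f$ are

$$D_{\ell,s}=(P_{\ell+1}-P_\ell)(Q_{s+1}-Q_s)f,\qquad 0\le\ell<L,\quad 0\le s<S.$$

Each $D_{\ell,s}$ is constant on rectangles of level $(\ell+1,s+1)$. Since $P_L$ and $Q_S$ are the identity,

$$f=m+\sum_{\ell,s}D_{\ell,s},\qquad m=P_0f+Q_0f-P_0Q_0f. \tag{1}$$

Here $m$ is a function of $x$ plus a function of $y$.

Lemmas 1 and 2 hold for any choice of measures. In §5 we take point masses. Everywhere else we take the uniform measures, and then we call $u=Q_0f$ and $v=P_0f$ the *marginals* of $f$.

### 2.3. Tensor Haar-like bases

To each non-singleton folder $I$, attach an orthonormal basis of the mean-zero functions that are supported on $I$ and constant on its children. Attach also the constant $1$ to the root. The result is a *Haar-like basis*, with at most $1/\underline B$ functions attached to any folder.

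Let $\Psi$ be the tensor product of such bases on $X$ and $Y$. For $\psi\in\Psi$, let $R(\psi)$ be the product of the folders to which its factors are attached. Call $\psi$ *mixed* if neither factor is constant, and let $\Psi_R$ be the set of mixed $\psi$ with $R(\psi)=R$.

For a folder $I$ of level $\ell$, the orthogonal projection onto the span of its nonconstant basis functions is $\mathbf 1_I(P_{\ell+1}-P_\ell)$. Hence, for a rectangle $R$ of level $(\ell,s)$,

$$\mathbf 1_RD_{\ell,s}=\sum_{\psi\in\Psi_R}\langle f,\psi\rangle\psi,\qquad \int_RD_{\ell,s}^2=\sum_{\psi\in\Psi_R}\langle f,\psi\rangle^2. \tag{2}$$

## 3. Basics II: Mixed Hölder matrices and their increments

**Definition 1.** A matrix $f$ belongs to $MH(C,\alpha)$ if its *mixed differences* satisfy

$$|f(x,y)-f(x,y')-f(x',y)+f(x',y')|\le C\rho_X(x,x')^\alpha\rho_Y(y,y')^\alpha$$

for all $x,x',y,y'$. A function $u$ on $X$ is $(C,\alpha)$-*Hölder* if $|u(x)-u(x')|\le C\rho_X(x,x')^\alpha$ for all $x,x'$, and likewise on $Y$.

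### 3.1. Summing increments in blocks

A whole block of increments obeys the same bound as its first term.

**Lemma 1.** *If $f\in MH(C,\alpha)$, $0\le\ell<\ell'\le L$ and $0\le s<s'\le S$, then at every point*

$$\Big|\sum_{\ell\le i<\ell'}\ \sum_{s\le j<s'}D_{i,j}\Big|\le C\,w_{\ell,s}^\alpha .$$

*Proof.* The sum is $(P_{\ell'}-P_\ell)(Q_{s'}-Q_s)f$. Its value at $(x,y)$ is an average of mixed differences

$$f(\xi',\eta')-f(\xi',\eta)-f(\xi,\eta')+f(\xi,\eta)$$

with $\xi,\xi'\in I_\ell(x)$ and $\eta,\eta'\in J_s(y)$. Each has modulus at most $C|I_\ell(x)|^\alpha|J_s(y)|^\alpha$. ∎

Now consider the part of (1) that comes from small rectangles,

$$r=\sum_{\ell,s}D_{\ell,s}\,\mathbf 1\{w_{\ell,s}\le\varepsilon\}.$$

Put $N=\lceil t\rceil$ and write $r=r_0+\dots+r_N$. For $\ell<N$, the piece $r_\ell$ collects the terms with first index $\ell$. The last piece $r_N$ collects those with first index at least $N$.

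**Lemma 2.** *If $f\in MH(C,\alpha)$, then $|r_\ell|\le C\varepsilon^\alpha$ for $\ell<N$, and $|r_N|\le Cq^N\le C\varepsilon^\alpha$.*

*Proof.* Fix a point and ignore empty sums. Since $w_{\ell,s}$ decreases in $s$, the piece $r_\ell$ with $\ell<N$ is the sum over a block $\{\ell\}\times[s,S)$ with $w_{\ell,s}\le\varepsilon$. Since $w_{\ell,s}\le\overline B^N\le\varepsilon$ whenever $\ell\ge N$, the piece $r_N$ is the sum over the block $[N,L)\times[0,S)$. Apply Lemma 1. ∎

### 3.2. Building a matrix from small increments

**Lemma 3.** *For $0\le\ell<L$ and $0\le s<S$, let $h_{\ell,s}$ be constant on rectangles of level $(\ell+1,s+1)$, with $|h_{\ell,s}|\le Cw_{\ell,s}^\alpha$. Then $\sum h_{\ell,s}\in MH(4\beta^2C,\alpha)$.*

*Proof.* Given $x\ne x'$ and $y\ne y'$, let $\ell_0$ and $s_0$ be the levels of the smallest folders containing the two pairs. If $\ell<\ell_0$ or $s<s_0$, the mixed difference of $h_{\ell,s}$ vanishes. Otherwise, at each of the four corners,

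$$|h_{\ell,s}|\le C\,q^{\ell-\ell_0}q^{s-s_0}\rho_X(x,x')^\alpha\rho_Y(y,y')^\alpha .$$

Sum the two geometric series. ∎

Note that the functions $h_{\ell,s}$ need not have mean zero.

### 3.3. Coefficient decay

**Theorem 1.** *Let $K=(2\beta/\underline B)^2$.*

1. *If $f\in MH(C,\alpha)$, then $|\langle f,\psi\rangle|\le C|R(\psi)|^{\alpha+1/2}$ for every mixed $\psi$.*
2. *If these inequalities hold for every mixed $\psi$, then $f\in MH(KC,\alpha)$.*

*Proof.* Let $R$ have level $(\ell,s)$. For part 1, take $\psi\in\Psi_R$. By (2), Lemma 1 and Cauchy–Schwarz,

$$|\langle f,\psi\rangle|=|\langle D_{\ell,s},\psi\rangle|\le C|R|^\alpha\|\psi\|_1\le C|R|^{\alpha+1/2}.$$

For part 2, each value of $D_{\ell,s}$ on $R$ is taken on a subset of $R$ of measure at least $\underline B^2|R|$. So (2) gives, on $R$,

$$\underline B^2|R|\,D_{\ell,s}^2\le\underline B^{-2}C^2|R|^{2\alpha+1}.$$

Thus $|D_{\ell,s}|\le C\underline B^{-2}w_{\ell,s}^\alpha$. The mixed differences of $m$ vanish, so (1) and Lemma 3 finish the proof. ∎

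Deleting the second variable from the proofs of Lemma 1, Lemma 3 and Theorem 1 gives the same statement for Hölder functions of one variable, with $\sqrt K$ in place of $K$.

## 4. Approximation

### 4.1. Approximation in $L_2$ and $L_\infty$

**Definition 2.** Let $A_\varepsilon$ be the orthogonal projection onto the span of $\{\psi\in\Psi:|R(\psi)|>\varepsilon\}$. Let $MH_*(C,\alpha)$ consist of those $f\in MH(C,\alpha)$ whose two marginals are $(C,\alpha)$-Hölder.

**Theorem 2.** *For $f\in MH_*(C,\alpha)$ and $0<\varepsilon<1$,*

$$\|f-A_\varepsilon f\|_2\le C\varepsilon^\alpha\sqrt{t+4},\qquad \|f-A_\varepsilon f\|_\infty\le C\varepsilon^\alpha(t+4).$$

*The same bounds hold for every $f\in MH(C,\alpha)$ if all non-mixed terms are retained as well.*

*Proof.* By (1) and (2),

$$f-A_\varepsilon f=r_0+\dots+r_N+(u-A_\varepsilon u)+(v-A_\varepsilon v). \tag{3}$$

At a given point,

$$u-A_\varepsilon u=\sum_{\ell<L:\ |I_\ell(x)|\le\varepsilon}(P_{\ell+1}-P_\ell)u$$

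is either empty or equal to $u-P_ku$ for some $k$ with $|I_k(x)|\le\varepsilon$. Its modulus is therefore at most $C\varepsilon^\alpha$, and the same holds for $v$. With Lemma 2, all $N+3\le t+4$ pieces of (3) are bounded by $C\varepsilon^\alpha$. This proves the $L_\infty$ estimate.

By (2), the pieces lie in the spans of disjoint subsets of $\Psi$. They are thus orthogonal, which proves the $L_2$ estimate. If the non-mixed terms are retained, the last two pieces are absent. ∎

### 4.2. The $n$-width

The Kolmogorov width $d_n(\mathcal F)$ is the infimum, over $n$-dimensional subspaces $V$ of $L_2(X\times Y)$, of $\sup_{f\in\mathcal F}\operatorname{dist}(f,V)$. The lower bound below uses the classical averaging argument for the width of a box; see [10].

**Theorem 3.** *For $0<\varepsilon<1$, let $n=\#\{\psi:|R(\psi)|>\varepsilon\}$ and $G=\sum_{|R(\psi)|\le\varepsilon}|R(\psi)|^{2\alpha+1}$. Then*

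$$\frac CK\sqrt G\le d_n\big(MH_*(C,\alpha)\big)\le\sup_{f\in MH_*(C,\alpha)}\|f-A_\varepsilon f\|_2\le C\sqrt G .$$

*Proof.* The upper bound follows from Parseval's identity and part 1 of Theorem 1, applied to $f$ and, in one variable, to its marginals.

For the lower bound, put $a_\psi=(C/K)|R(\psi)|^{\alpha+1/2}$ and let $f=\sum\pm a_\psi\psi$ with independent uniform signs. By part 2 of Theorem 1, in two variables and in one, $f\in MH_*(C,\alpha)$. Let $\Pi$ be the orthogonal projection onto an $n$-dimensional subspace. The numbers $\|\Pi\psi\|_2^2$ lie in $[0,1]$ and sum to $n$. Hence

$$\mathbb E\|f-\Pi f\|_2^2=\sum_\psi a_\psi^2\big(1-\|\Pi\psi\|_2^2\big)$$

is at least the sum of all but the $n$ largest $a_\psi^2$, which is $(C/K)^2G$. ∎

## 5. Sampling

Choose any representative $x_I\in I$ and $y_J\in J$ in each folder, and use the point masses at the representatives in §2.2. Then $m$ is determined by one row and one column of $f$. On a rectangle $I\times J$ of level $(\ell,s)$, the increment $D_{\ell,s}$ is determined by the entries $f(x_{I'},y_{J'})$, where $I'$ is $I$ or a child of $I$, and $J'$ is $J$ or a child of $J$.

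**Definition 3.** The *reconstruction to precision* $\varepsilon$ is

$$\hat f=m+\sum_{\ell,s}D_{\ell,s}\,\mathbf 1\{w_{\ell,s}>\varepsilon\}.$$

**Theorem 4.** *For $f\in MH(C,\alpha)$ and $0<\varepsilon<1$,*

$$\|f-\hat f\|_\infty\le C\varepsilon^\alpha(t+1+q).$$

*If the test $w_{\ell,s}>\varepsilon$ is replaced by $w_{\ell+1,s+1}>\varepsilon$, the bound holds with an extra factor $\underline B^{-2\alpha}$.*

*Proof.* We have $f-\hat f=r$. Write $N=t+\theta$ with $0\le\theta<1$. Lemma 2 gives

$$|r|\le C(N\varepsilon^\alpha+q^N)=C\varepsilon^\alpha(t+\theta+q^\theta),$$

and $\theta+q^\theta\le1+q$ by convexity.

Under the second test $r_N$ is unchanged. Each other nonempty piece is still the sum over a block $\{\ell\}\times[s,S)$, now with $w_{\ell,s}\le\varepsilon/\underline B^2$. Lemma 1 applies as before. ∎

## 6. Decomposition

We return to uniform measures and drop the smoothness assumption on $f$. Since Lemma 3 requires no cancellation, we may delete each increment at exactly those points where it is too large.

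**Theorem 5.** *Let $0<p<2$ and $\alpha=\frac1p-\frac12$, and suppose that $\sum_{\psi\in\Psi}|\langle f,\psi\rangle|^p\le C$. For each $\lambda>0$ there are a set $E_\lambda\subset X\times Y$ and a decomposition $f=g_\lambda+b_\lambda$ such that*

1. *$g_\lambda\in MH(4\beta^2\lambda^{1/p},\alpha)$;*
2. *$b_\lambda$ is supported on $E_\lambda$, and $|E_\lambda|<C/\lambda$;*
3. *$E_\lambda$ decreases as $\lambda$ increases.*

*Proof.* Define

$$F_{\ell,s}=\{|D_{\ell,s}|>\lambda^{1/p}w_{\ell,s}^\alpha\},\qquad E_\lambda=\bigcup_{\ell,s}F_{\ell,s},\qquad b_\lambda=\sum_{\ell,s}D_{\ell,s}\mathbf 1_{F_{\ell,s}}.$$

The support condition and part 3 are immediate. Part 1 follows from (1) and Lemma 3 with $h_{\ell,s}=D_{\ell,s}(1-\mathbf 1_{F_{\ell,s}})$.

Let $R$ have level $(\ell,s)$, and suppose that $F=F_{\ell,s}\cap R$ is nonempty. Using $2/p=2\alpha+1$, then (2), then $p<2$, we get

$$(\lambda|F|)^{2/p}\le\lambda^{2/p}|R|^{2\alpha}|F|<\int_RD_{\ell,s}^2=\sum_{\psi\in\Psi_R}\langle f,\psi\rangle^2\le\Big(\sum_{\psi\in\Psi_R}|\langle f,\psi\rangle|^p\Big)^{2/p}.$$

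Thus $\lambda|F|<\sum_{\psi\in\Psi_R}|\langle f,\psi\rangle|^p$. Summing over all such $R$ gives $\lambda|E_\lambda|<C$, which also holds if there are none. ∎

Note that the decomposition is explicit and can be computed in $O(LS\cdot\#X\cdot\#Y)$ operations.

## 7. Conclusion

The three main theorems of [5], in corrected form, follow from the expansion (1) and two facts about it. Blocks of increments of a mixed Hölder matrix are small, which gives approximation and sampling. Sums of small increments are mixed Hölder, which gives the decomposition. The Haar-like basis enters these proofs only through orthogonality and the projection formula of §2.3. The question of how to find good trees for a given matrix is not addressed here.

## Appendix. Comparison with the printed statements

Nothing above depends on this appendix.

### A.1. The bounds of [5] follow

Put $\beta_2=(1-q^2)^{-1}$. For a constant $\gamma\ge0$ depending on the trees, the final bounds in Theorems 3, 5 and 6 of [5] are $C\varepsilon^\alpha$ times, respectively,

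$$\underline B^{-1}\sqrt{\gamma t^2+\beta_2t+\beta_2^2},\qquad \underline B^{-3}(\gamma t^2+\beta t+\beta^2),\qquad \gamma t^2+\beta t+\beta^2 .$$

Ours are no larger, even with $\gamma=0$, because $\underline B\le\frac12$, $\beta_2\ge1$ and $\beta\ge1+q$. We omit the range $\varepsilon\ge1$, in which $A_\varepsilon=0$.

Theorems 3 and 5 of [5] also contain the intermediate bounds $C\sqrt G$ and $C\max h_\alpha$, where

$$h_\alpha=\sum_{|R(\psi)|\le\varepsilon}|R(\psi)|^\alpha\mathbf 1_{R(\psi)}.$$

The first is in our Theorem 3. For the second, our proof bounds each nonzero piece of (3) at a point $z$ by $C|R(\psi)|^\alpha$, for some $\psi$ belonging to that piece with $z\in R(\psi)$. Hence $|f-A_\varepsilon f|\le Ch_\alpha$. Summing geometric series over the blocks of Lemma 2 gives

$$h_\alpha\le\underline B^{-2}(N\beta\varepsilon^\alpha+\beta^2q^N)\le\underline B^{-2}\varepsilon^\alpha(\beta t+\beta^2).$$

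The last step holds because the convex function $\beta\theta+\beta^2q^\theta$ equals $\beta^2$ at $\theta=0$ and $\theta=1$. Since $G=\int h_{2\alpha}$, both printed chains of inequalities follow for $MH_*(C,\alpha)$.

The constant $K$ contains one factor $2\beta/\underline B$ for each tree, and the proof allows each tree its own balance constants. The corresponding factor in [5] is the larger $\delta=2\beta/\underline B^{3/2}$.

### A.2. The corrections are necessary

**Marginals.** Let $\varphi$ be a Haar-like function attached to a folder of measure at most $\varepsilon$. Then $f(x,y)=c\varphi(x)$ lies in $MH(C,\alpha)$ for every $c$, while $A_\varepsilon f=0$. So Theorems 3 and 5 of [5] need a hypothesis on the marginals. Without one, part 1 of its Theorem 2 must be restricted to mixed $\psi$. For sampling, [5] already normalizes $m$ to zero.

**Sampling level.** Formula (7) of [5] uses the second test of our Theorem 4, but its bound has no extra factor. Take two trees of depth one on $k$ points, and let $f$ be the indicator of an entry outside the representative row and column. Then $f\in MH(1,\alpha)$ and $m=0$. For $\varepsilon=k^{-2}$ that test retains nothing, so the error is $1$. The printed bound $k^{-2\alpha}(2\beta+\beta^2)$ tends to $0$ as $k\to\infty$.

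**Decomposition constant.** Theorem 7 of [5] states the Hölder constant $\lambda^{1/p}$ for $\lambda=2^\ell$, whereas its proof gives $\delta^2\lambda^{1/p}$. Take the $2\times2$ checkerboard with entries $\pm1$, and let $p=\frac32$, $C=1$, $\lambda=4$. The condition $|E_\lambda|<\frac14$ forces $g_\lambda=f$, whose mixed difference is $4>4^{2/3}$. Some factor is therefore needed. Ours is $4\beta^2=\underline B^3\delta^2$.

**Width.** Our Theorem 3 is the two-sided estimate in terms of $G$ derived in the proof of [5, Theorem 4]. The printed statement makes two further claims, and both fail.

First, it replaces $G$ in the lower bound by a positive majorant. But for $\varepsilon<1/(\#X\,\#Y)$ the width is zero.

Second, it asserts that the range of $A_\varepsilon$ is exactly extremal. Take $X=\{1,2,3,4\}$ with the dyadic tree, $Y=\{\pm1\}$, $C=1$ and $\alpha=\varepsilon=\frac12$, so that $n=4$. Write $f=u(x)+y\,z(x)$. The choice $u=2z=2^{-3/2}(1,-1,1,-1)$ lies in $MH_*(1,\frac12)$ and has $\|f-A_\varepsilon f\|_2^2=\frac5{32}$. On the other hand, every member of this class has $|u(3)-u(4)|\le2^{-1/2}$ and $\max z-\min z\le\frac12$. Its squared distance from the four-dimensional space $\{u(3)=u(4),\ z\text{ constant}\}$ is therefore at most $\frac1{16}+\frac1{16}<\frac5{32}$.
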